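# The Number of Local Minima of the Backpropagation Neural Network at Finite Precision

Claude

*Autonomous unpublished manuscript*

## I Introduction

This paper determines how fast the number of local minima of a backpropagation error surface grows with the number $N$ of training examples, the architecture being fixed. Minima are counted at a precision of $b$ bits: their weights must be at most $2^b$ in magnitude and their depth at least $2^{-b}$. Consider a logistic network with any number of hidden layers, one linear output, $Q$ weights, and $h$ units in its last hidden layer. Put

$$D=Q-2h-1. \tag{1}$$

We prove two matching bounds.

- Every training set with inputs in the unit cube and labels at most $2^b$ in magnitude gives at most $CN^Db^C$ minima.
- Random examples of *any* nonconstant $C^1$ function, drawn from a positive $C^1$ density, give at least $cN^D$ minima with probability tending to one, once $b\ge 2\log_2N$. This requires at least two inputs, two units in the last hidden layer, and three in each other hidden layer. The labels may be exact or carry, for example, Gaussian noise.

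Under these conditions the count is $N^{D+o(1)}$ whenever $2\log_2N\le b\le N^{o(1)}$. For a three-layer network with $n$ inputs, $D=nh$. The minima we construct are not global, and they occur even when the network can compute the target exactly. Their error exceeds the noise level by a constant that does not depend on the architecture.

The question comes from Hecht-Nielsen [10], who described a local minimum found by computer and asked how the non-global minima compare in number with the global ones. Sontag and Sussmann [17] found spurious minima without hidden units. Auer, Herbster and Warmuth [2] designed training sets on which a single unit has $\lfloor N/n\rfloor^n$ minima. Ding, Li and Sun [7] obtained suboptimal minima in wide networks by choosing the labels. In the other direction, Sontag [15] bounded the number of inequivalent critical points of a three-layer network on generic data by a quantity exponential in $N^2$. His bound needs no restriction on precision.

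For random data, Mei, Bai and Montanari [13] showed that, under a nondegeneracy assumption, the critical points in a fixed ball eventually correspond to those of the limiting surface. Counts in which the dimension grows with $N$ have been obtained by the Kac–Rice method [1,12]. We know of no earlier determination of the growth rate in $N$ for a sigmoidal network with several hidden units.

The upper bound is the easier half, and its tools are borrowed. Counting deep features by algebraic approximation is the method of [4], and rational approximation of networks appears in [19]. The lower bound examines the sample within distance $1/N$ of a decision surface, a scale familiar from threshold estimation [5]. For deep networks it also needs the fact that one decision surface determines, to first order and up to scale, almost every choice of the weights below it. Earlier uniqueness theorems [9,18] recover weights from the whole input-output function. We derive ours from a transcendence theorem of Ax [3].

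## II Backpropagation Error Surfaces and Their Wells

The architecture is that of [10], with one output. There are $K\ge3$ layers, and layer $l$ has $M_l$ units. Layer 1 carries the input $\mathbf z_1=\mathbf x\in[0,1]^n$. With $s(u)=1/(1+e^{-u})$, the hidden layers compute

$$u_{li}=w_{li0}+\sum_j w_{lij}z_{(l-1)j},\qquad z_{li}=s(u_{li})\qquad(2\le l\le K-1).$$

Writing $h=M_{K-1}$, the output and the error on examples $(\mathbf x_k,y_k)$ are

$$B(\mathbf x,\mathbf w)=v_0+\sum_{i=1}^h v_iz_{(K-1)i},\qquad F_N(\mathbf w)=\frac1N\sum_{k=1}^N\bigl(y_k-B(\mathbf x_k,\mathbf w)\bigr)^2. \tag{2}$$

Put $L=K-2$. Layers $2,\dots,L$ form the *trunk*, which is empty when $K=3$.

> **Definition:** An *$\epsilon$-well* is a nonempty compact set $U\subset\mathbf R^Q$ such that $\min_{\partial U}F_N\ge\min_UF_N+\epsilon$. We write $W(\epsilon,R)$ for the largest number of pairwise disjoint $\epsilon$-wells contained in $[-R,R]^Q$.

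Every well has a local minimum in its interior. Gradient flow started in the well, at a height less than $\epsilon$ above its bottom, never leaves it. Conversely, every strict local minimum is the bottom of an $\epsilon$-well for some $\epsilon>0$.

The exponent (1) has a geometrical meaning. Remove the $h+1$ output weights, and remove from each unit of the last hidden layer its *gain*, the overall scale of its weight vector. The remaining $D$ parameters position the surfaces on which those units switch.

## III An Upper Bound for Every Training Set

We use three approximations, proved in the Appendix. Let $R'\ge2$ and $0<\eta<1/2$.

**(A)** There is a rational function $r$ of degree $O(\log^2(R'/\eta))$, with positive denominator, such that $|r-s|\le\eta$ on $[-R',R']$.

**(B)** There is a polynomial $r$ of degree $O(R'\log(R'/\eta))$ with the same error bound.

**(C)** For every $A>0$ there are $O(\log(1/\eta))$ nodes $\alpha^{(j)}\in[A,2A]$ whose Lagrange polynomials $e_j$ satisfy, for all real $p$ and all $\alpha\in[A,2A]$,

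$$\Bigl|s(\alpha p)-\sum_je_j(\alpha)s(\alpha^{(j)}p)\Bigr|\le\eta,\qquad \sum_j|e_j(\alpha)|=O(\log(1/\eta)).$$

We also use Bézout's theorem for two groups of variables [14]. A square polynomial system of degree at most $d_1$ in a group of $k_1$ variables, and at most $d_2$ in the other $k_2$, has at most $\binom{k_1+k_2}{k_1}d_1^{k_1}d_2^{k_2}$ isolated complex solutions.

**Theorem 1:** *For every architecture there is a constant $C$ with the following property. Let $R\ge2$ and $0<\epsilon\le1$. For every training set with $\mathbf x_k\in[0,1]^n$ and $|y_k|\le R$,*

$$W(\epsilon,R)\le C\,\min\{N,R^{K-2}\}^D\,\Lambda^C,\qquad \Lambda=\log_2(R/\epsilon). \tag{3}$$

**Proof of Theorem 1:** Constants in this proof depend only on the architecture. Write the weight vector of unit $i$ of the last hidden layer, bias included, as $\alpha_i\hat{\mathbf c}_i$. Here $0\le\alpha_i\le R$, one coordinate of $\hat{\mathbf c}_i$ equals $\pm1$, and the others lie in $[-1,1]$. Let $\theta\in\mathbf R^D$ collect the trunk weights and these other coordinates.

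Cover the range of each gain by $[0,\eta]$ and intervals $[A,2A]$ with $A=2^j\eta\le R$. The cube $[-R,R]^Q$ is then covered by the images of $O(\log^h(R/\eta))$ closed boxes in the variables $(\theta,\alpha,\mathbf v)$. Fix one box, and let $\chi$ be its map into weight space.

Apply (A) with $R'$ a large constant multiple of $R$. In the trunk, replace $s$ by $r$. In the last hidden layer, replace $s(\alpha_ip)$ by $\sum_je_j(\alpha_i)r(\alpha^{(j)}p)$, or by $1/2$ if the gain interval is $[0,\eta]$. Let $\widetilde F$ be the error function of the modified network. Each layer magnifies earlier errors by $O(R)$, so

$$|\widetilde F-F_N\circ\chi|\le R^{O(1)}\eta\log(1/\eta).$$

We can therefore make this difference at most $\epsilon/6$ with $\log(1/\eta)=O(\Lambda)$.

The modified output on one example is a rational function of degree $\Lambda^{O(1)}$ in $\theta$. Its denominator is positive and does not involve $(\alpha,\mathbf v)$. Over a common denominator, $\widetilde F$ thus has degree $O(N\Lambda^{O(1)})$ in $\theta$, but only $O(\Lambda)$ in $(\alpha,\mathbf v)$.

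By Sard's theorem we may add a linear function, at most $\epsilon/6$ in magnitude on the box, so that all critical points of $\widetilde F$ on each open face of the box are nondegenerate. The degree bounds are unchanged. After denominators are cleared, these critical points are isolated complex solutions of a square system. By Bézout's theorem, all the faces together contain $O(N^D\Lambda^{O(1)})$ of them.

Now let $U$ be an $\epsilon$-well having a lowest point in the image of the box. Let $\zeta$ minimize $\widetilde F$ on the compact set $\chi^{-1}(U)$. Then $F_N(\chi(\zeta))\le\min_UF_N+2\epsilon/3$, so $\chi(\zeta)$ is interior to $U$. Hence $\zeta$ is a local minimum of $\widetilde F$ on the box, and a critical point on the open face containing it. Disjoint wells give different points $\zeta$. Summing over the boxes proves (3) with $N$ in place of the minimum.

If (B) is used instead of (A), there are no denominators. The degree in $\theta$ is then $O((R\Lambda)^{K-2})$ for every $N$, and the same argument gives the other bound. ∎

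## IV Decision Surfaces of Hidden Units

For the bound $N^D$ to be attained, every direction in $\theta$ must move some decision surface. This is not automatic in a deep network, since a change in the trunk might alter a function without moving its zero set.

We use the following case of Ax's theorem [3, Theorem 3]. Let $Y_1,\dots,Y_S$ be real analytic functions on a connected open subset of $\mathbf R^d$. Suppose that their Jacobian has rank $d$ and that no nontrivial integer combination of them is constant. Then

$$\operatorname{tr.deg}_{\mathbf R}\mathbf R(Y_1,\dots,Y_S,e^{Y_1},\dots,e^{Y_S})\ge S+d. \tag{4}$$

A *patch* of the surface $p=0$ will mean a nonempty relatively open subset of $\{p=0,\ \nabla p\ne0\}$.

**Theorem 2:** *Let $n\ge2$, and let every trunk layer have at least three units. For almost all trunk weights and $\mathbf c\in\mathbf R^{M_L}$, and then for almost all $t$, the function $p(\mathbf x)=\mathbf c\cdot\mathbf z_L(\mathbf x)-t$ has the following property. Suppose that its derivative $\dot p$ along some direction in the space of these parameters vanishes on a patch of $p=0$. Then the direction has no trunk component, and $(\dot{\mathbf c},\dot t)$ is a multiple of $(\mathbf c,t)$.*

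**Proof of Theorem 2:** If $K=3$, both $p$ and $\dot p$ are affine and the claim is immediate. Let $K\ge4$. We may assume that all weights and all $c_i$ are nonzero. Let $\mathbf Y=(Y_1,\dots,Y_S)$ list the $n$ inputs and all the trunk sums $u_{li}$.

*Independence on a patch.* Fix a nonzero integer vector $\mathbf q$. For almost all trunk weights, $\mathbf q\cdot\mathbf Y$ is nonconstant on $\mathbf R^n$. This is clear if it involves only inputs. Otherwise take a sum $u_{li}$ in the highest layer that it involves. Changing $w_{li1}$ adds a nonzero multiple of $z_{(l-1)1}$, which is nonconstant for suitable lower weights. So the $\mathbf x$-gradient of $\mathbf q\cdot\mathbf Y$ is a nonzero analytic function of inputs and weights, which gives the assertion.

For almost all trunk weights, the map $\mathbf x\mapsto\mathbf z_L$ also has rank at least two somewhere. By analyticity one example suffices, and we can pass $x_1$ and $x_2$ through separate chains of units.

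Fix trunk weights having these properties for all $\mathbf q$. The vectors $\mathbf c$ with $d(\mathbf q\cdot\mathbf Y)\wedge d(\mathbf c\cdot\mathbf z_L)\equiv0$ form a proper subspace, for otherwise $\mathbf z_L$ would have rank at most one. Choose $\mathbf c$ outside these countably many subspaces. Each wedge product then vanishes only on a null set. By the coarea formula, for almost all $t$ none of these null sets contains a patch of $p=0$. Hence no $\mathbf q\cdot\mathbf Y$ is constant on a patch.

*Polynomial relations.* Work on a connected coordinate patch, and let $\mathbf z$ list the trunk outputs. The trunk sums are affine in $(\mathbf x,\mathbf z)$, and $e^{u_{li}}=z_{li}/(1-z_{li})$. The field in (4) is therefore generated by $\mathbf x$, $\mathbf z$ and the $n$ functions $e^{x_j}$. Taking $d=n-1$ and discarding those $n$ generators gives

$$\operatorname{tr.deg}_{\mathbf R}\mathbf R(\mathbf x,\mathbf z)\ge S-1.$$

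The polynomial relations among the $S$ functions $(\mathbf x,\mathbf z)$ on the patch thus form a prime ideal of height at most one. It contains the linear polynomial $p=\mathbf c\cdot\mathbf z_L-t$, and so equals $(p)$.

From now on regard $\mathbf x,\mathbf z$ as indeterminates and compute in the integral domain $\mathbf R[\mathbf x,\mathbf z]/(p)$. The variables of the layers below $L$ remain free there. For layer $L$ we need one observation:

$(*)$ If $\sum_i\gamma_iz_{Li}^2$ plus an affine function of $\mathbf z_L$ is divisible by $p$, where the $\gamma_i$ are real, then every $\gamma_i$ is zero.

Indeed, the quadratic part would equal $(\mathbf c\cdot\mathbf z_L)(\mathbf c'\cdot\mathbf z_L)$ for some $\mathbf c'$. The mixed terms give $c_i'/c_i=-c_j'/c_j$ for all $i\ne j$. With three or more indices this forces $\mathbf c'=0$.

*The backward pass.* The backpropagation formulas express $\dot p$ as the polynomial

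$$\dot p=\sum_{l=2}^L\sum_i z_{li}(1-z_{li})\beta_{li}A_{li}+\dot{\mathbf c}\cdot\mathbf z_L-\dot t, \tag{5}$$

where $A_{li}=\dot w_{li0}+\sum_j\dot w_{lij}z_{(l-1)j}$ and

$$\beta_{Li}=c_i,\qquad \beta_{li}=\sum_kw_{(l+1)ki}\,z_{(l+1)k}(1-z_{(l+1)k})\,\beta_{(l+1)k}.$$

Each $\beta_{li}$ involves only layers above $l$, and is nonzero modulo $p$. This is clear for $l=L$ and follows from $(*)$ for $l=L-1$. For smaller $l$ it follows by downward induction, from the coefficient of $z_{(l+1)1}^2$.

By hypothesis (5) is zero modulo $p$. Suppose some $A_{li}$ is nonzero, with $l$ as small as possible. If $l<L$, the coefficient of the free monomial $z_{li}^2$ in (5) is $-\beta_{li}A_{li}\ne0$, a contradiction. If $l=L$, give $\mathbf z_{L-1}$ a real value at which $A_{Li}\ne0$, and $(*)$ is contradicted.

So the trunk component vanishes. What remains of (5) is an affine polynomial divisible by $p$, hence a constant multiple of $p$. ∎

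## V Local Minima on Random Training Sets

Let the inputs be drawn independently from a density $\rho$ on $[0,1]^n$, and let $y_k=f(\mathbf x_k)+\xi_k$. The $\xi_k$ are independent copies of a variable $\xi$, independent of the inputs. We assume that $\xi$ has mean zero and finite variance $\sigma^2$, and that $\Pr(|\xi|\le\delta)>0$ for every $\delta>0$. This includes Gaussian noise and the exact labels $\xi=0$ of [10]. Write $F(\mathbf w)=\mathbf E(y-B(\mathbf x,\mathbf w))^2$ for the limiting surface.

The idea is as follows. A unit of gain $N$ typically has only a bounded number of examples on the sloping part of its sigmoid. With small but fixed probability, these include a group that the network fits well, and that holds the hidden weights in place. Theorem 2 supplies about $N^D$ distinguishable positions at which this can happen.

**Theorem 3:** *Let $n\ge2$, let $f$ be a nonconstant $C^1$ function on $[0,1]^n$, and let $\rho$ be $C^1$ and strictly positive there. There is a $\gamma>0$, depending only on $f$ and $\rho$, with the following property. Fix an architecture with $h\ge2$ and at least three units in every trunk layer, and a noise distribution as above. Then there are $c,C>0$ such that, with probability tending to one as $N\to\infty$, the cube $[-CN,CN]^Q$ contains at least $cN^D$ disjoint $(1/N)$-wells $U$, each satisfying*

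$$\min_UF_N\ge\sigma^2+\gamma\qquad\text{and}\qquad\min_UF_N\ge\inf_{\mathbf R^Q}F_N+c. \tag{6}$$

**Proof of Theorem 3:**

*Step 1: A hyperplane.* For a hyperplane $\omega\cdot\mathbf x=t$ meeting the open cube, let $g(\omega,t)$ be the $\rho$-weighted mean of $f$ over its section with the cube. This is continuous in $t$. It is $C^1$ in $(\omega,t)$ when the hyperplane contains no vertex, since the section is then a polytope that varies smoothly.

If $g(\omega,\cdot)$ were constant for every $\omega$, all projections of $(f-\mathbf Ef)\rho$ would vanish. So would its Fourier transform, and $f$ would be constant. Hence $\partial g/\partial t\ne0$ on some nonempty open set of hyperplanes.

The function $f$ cannot be constant on every section in this set. A slightly tilted section meets all the parallel sections in an interval of $t$, and would force $g$ to be constant on that interval. Fix $(\omega,t_*)$ in the set such that $f$ is nonconstant on its section. The section contains a segment in the open cube at whose ends $f$ is respectively below and above $g(\omega,t_*)$. Define $\gamma$ by

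$$2\gamma=\mathbf E\operatorname{Var}\bigl(f(\mathbf x)\mid\omega\cdot\mathbf x\bigr)>0.$$

*Step 2: A staircase.* A function $P=\mathbf c\cdot\mathbf z_L$ and levels $t_1<\dots<t_h$ divide the cube into $h+1$ slabs. Let $\mu_0,\dots,\mu_h$ be the means of $f$ on them, and let $\Sigma_i$ be the part of $\{P=t_i\}$ in the open cube. Put $v_0^*=\mu_0$, $v_i^*=\mu_i-\mu_{i-1}$, and

$$T=v_0^*+\sum_iv_i^*\mathbf 1\{P>t_i\},\qquad E^*=\mathbf E(y-T)^2.$$

We arrange three properties.

(a) $\omega\cdot\nabla P>0$ on the closed cube, every slab has positive probability, and $v_1^*,\dots,v_h^*$ are nonzero.

(b) Each $\Sigma_i$ contains a path on which $f$ takes values on both sides of $\mu_{i-1}$, or on both sides of $\mu_i$.

(c) $E^*>\sigma^2+\gamma$ and $E^*>\inf F$.

First pass $\omega\cdot\mathbf x$ through a single chain of trunk units, so that $P=s\circ\dots\circ s(\omega\cdot\mathbf x)$. If $K=3$, take $P=\omega\cdot\mathbf x$. The level sets are parallel hyperplanes. Place all $h$ of them close to the hyperplane of Step 1.

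Since $g$ is strictly monotone there, $\mu_1,\dots,\mu_{h-1}$ are distinct and close to $g(\omega,t_*)$. Moving $t_2$ changes $\mu_1$ but not $\mu_0$, and moving $t_{h-1}$ changes $\mu_{h-1}$ but not $\mu_h$. Two small moves therefore give (a). Since $h\ge2$, every $\Sigma_i$ borders a thin slab, so translates of the segment of Step 1 give (b). Since $T$ is a function of $\omega\cdot\mathbf x$, we have $E^*\ge\sigma^2+2\gamma$.

For the rest of (c), let $\mathbf w_\alpha$ be the network obtained by replacing each step of $T$ with $s(\alpha(P-t_i))$. The function $s(u)-\mathbf 1\{u>0\}$ is odd away from zero, and $\int s(1-s)\,du=1$. Hence, for every real $\kappa$,

$$\int_{\mathbf R}\bigl[(\kappa-s(u))^2-(\kappa-\mathbf 1\{u>0\})^2\bigr]du=-1.$$

The density $q$ of $P$ is bounded, and is continuous and positive at each $t_i$. The conditional mean of $f$ given $P$ is also continuous there. Substituting $u=\alpha(P-t_i)$ near each step and using dominated convergence gives

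$$\lim_{\alpha\to\infty}\alpha\bigl(F(\mathbf w_\alpha)-E^*\bigr)=-\sum_iq(t_i)(v_i^*)^2<0.$$

This proves (c).

All three properties survive small changes of the trunk weights, of $\mathbf c$ and of the $t_i$. The paths in (b) persist by the implicit function theorem. We make such a change so that Theorem 2 applies to every $P-t_i$.

Now let each of the $h$ units have its own copy of $\mathbf c$ and its own level, with one nonzero coordinate of each copy held fixed. The free coordinates and the trunk weights form a vector $\theta\in\mathbf R^D$. Call the resulting functions $p_i(\mathbf x;\theta)$, and let $\theta^*$ be the value at which $p_i=P-t_i$.

*Step 3: Sites that fix the hidden weights.* Let $\Pi_i$ be the part of $\Sigma_i$ where $f$ lies strictly between $\mu_{i-1}$ and $\mu_i$. Define $\ell_i$ on $\Pi_i$ by

$$f(\mathbf x)=\mu_{i-1}+v_i^*s(\ell_i(\mathbf x)). \tag{7}$$

By (b), $\Pi_i$ is a patch and $\ell_i$ is unbounded on it.

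Suppose that $\tau\in\mathbf R^D$ and $\kappa\in\mathbf R^h$ satisfy

$$\kappa_i\ell_i(\mathbf x)+\tau\cdot\nabla_\theta p_i(\mathbf x;\theta^*)=0\qquad(\mathbf x\in\Pi_i,\ 1\le i\le h). \tag{8}$$

The second term is bounded, so $\kappa=0$. Theorem 2 then gives $\tau=0$, because the fixed coordinates exclude rescaling.

The equations (8) are linear in finitely many unknowns, so finitely many of them already force $(\tau,\kappa)=0$. Let these come from distinct *sites* $\mathbf x^{(j)}\in\Pi_{i(j)}$, $1\le j\le J$. Write $\ell^{(j)}$ and $\mathbf g^{(j)}$ for the corresponding values of $\ell_i$ and $\nabla_\theta p_i$. On the box

$$\mathcal K=[-\tfrac13,\tfrac13]^D\times[\tfrac12,\tfrac32]^h$$

define

$$\Phi(\tau,\mathbf a)=\sum_{j=1}^J(v_{i(j)}^*)^2\Bigl[s(\ell^{(j)})-s\bigl(a_{i(j)}(\ell^{(j)}+\tau\cdot\mathbf g^{(j)})\bigr)\Bigr]^2.$$

If $\Phi=0$, then (8) holds at the sites with $\kappa_i=1-1/a_i$. So $\Phi$ vanishes only at $(0,\mathbf 1)$, and $\Phi\ge4\varphi$ on $\partial\mathcal K$ for some $\varphi>0$.

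*Step 4: An event that produces a well.* We shall choose a small $\delta$, then a large integer $m$, then a small $\delta'\le\delta$, all independent of $N$. The constants $C_1,C_2,C_3$ below are independent of these choices.

For each point $\theta_0$ of the lattice $N^{-1}\mathbf Z^D$ within $\delta'$ of $\theta^*$, define a set $U(\theta_0)$ of networks as follows. Take $\theta=\theta_0+\tau/N$, let unit $i$ of the last hidden layer compute $s(Na_ip_i(\mathbf x;\theta))$, and allow

$$(\tau,\mathbf a)\in\mathcal K,\qquad|\mathbf v-\mathbf v^*|\le\delta.$$

The map from $(\theta,\mathbf a,\mathbf v)$ to weights is a diffeomorphism onto an open set when all $a_i>0$. The sets $U(\theta_0)$ are therefore compact and disjoint, with boundaries corresponding to the boundary of the displayed region. Their number is of order $N^D$, and their weights are $O(N)$.

Fix $\theta_0$, and put

$$d_{ik}=Np_i(\mathbf x_k;\theta_0),\qquad T_k(\mathbf v)=v_0+\sum_iv_i\mathbf 1\{d_{ik}>0\}.$$

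On $U(\theta_0)$ the input to sigmoid $i$ on example $k$ is

$$a_i\bigl(d_{ik}+\tau\cdot\nabla_\theta p_i(\mathbf x_k;\theta_0)+O(1/N)\bigr). \tag{9}$$

Since $a_i\ge1/2$, it follows that

$$\bigl|(y_k-B(\mathbf x_k,\mathbf w))^2-(y_k-T_k(\mathbf v))^2\bigr|\le C_1(1+|y_k|)\sum_ie^{-|d_{ik}|/2}. \tag{10}$$

Let $V_k$ be the right side of (10) with only the terms $|d_{ik}|\le\log^2N$ retained. We work on the event $\sum_k|y_k|\le N^2$, whose probability tends to one. On it the discarded terms total $o(1)$, uniformly in $\theta_0$. By (a), each $p_i(\mathbf x;\theta_0)$ has a uniformly bounded density. Hence $\mathbf EV_k\le C_2/N$.

Say that example $k$ *occupies* site $j$ if

$$|\mathbf x_k-\mathbf x^{(j)}|\le\delta,\qquad|d_{i(j)k}-\ell^{(j)}|\le\delta,\qquad|\xi_k|\le\delta.$$

For small $\delta$ no example occupies two sites. Let $\mathcal E(\theta_0)$ be the event that each site is occupied by exactly $m$ examples, and that $\sum V_k\le4C_2$ over the remaining examples.

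On an example occupying site $j$, every unit $i\ne i(j)$ has output $\mathbf 1\{i<i(j)\}+o(1)$. By (7) and (9), its squared error differs from the $j$th term of $\Phi$ by $O(\delta)+o(1)$. For the remaining examples we use (10). Thus, on $\mathcal E(\theta_0)$ and throughout $U(\theta_0)$,

$$|NF_N-m\Phi(\tau,\mathbf a)-H(\mathbf v)|\le C_3m\delta+4C_2+o(1), \tag{11}$$

where $H(\mathbf v)$ is the sum of $(y_k-T_k(\mathbf v))^2$ over the remaining examples.

Choose $\delta$ so that $C_3\delta\le\varphi/2$, and $m$ so that $m\varphi\ge8C_2+2$. For large $N$ the right side of (11) is at most $m\varphi$. Consequently, whenever $(\tau,\mathbf a)\in\partial\mathcal K$,

$$F_N(\tau,\mathbf a,\mathbf v)-F_N(0,\mathbf 1,\mathbf v)\ge2m\varphi/N\ge1/N. \tag{12}$$

It remains to treat the boundary $|\mathbf v-\mathbf v^*|=\delta$. Put $G_N(\mathbf v)=N^{-1}\sum_k(y_k-T_k(\mathbf v))^2$. On $\mathcal E(\theta_0)$ we have $F_N=G_N+O(1/N)$ throughout $U(\theta_0)$.

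The expectation of $G_N$ depends continuously on $\theta_0$. Its value $G$ at $\theta^*$ is the least-squares error for the staircase of Step 2. Since the slabs have positive probability, there is a $\lambda>0$ with

$$G(\mathbf v^*)=E^*,\qquad G(\mathbf v)\ge E^*+\lambda|\mathbf v-\mathbf v^*|^2.$$

Let $\mathcal G(\theta_0)$ be the event that $|G_N-G|\le\lambda\delta^2/4$ on the ball $|\mathbf v-\mathbf v^*|\le\delta$. For small $\delta'$ its probability tends to one uniformly in $\theta_0$. Indeed, the constant coefficient $N^{-1}\sum y_k^2$ of the quadratic $G_N$ does not depend on $\theta_0$ and obeys the law of large numbers. The other coefficients have variance $O(1/N)$.

On $\mathcal E(\theta_0)\cap\mathcal G(\theta_0)$, replacing a boundary value of $\mathbf v$ by $\mathbf v^*$ lowers $F_N$ by at least $\lambda\delta^2/2-O(1/N)$. With (12), this shows that $U(\theta_0)$ is a $(1/N)$-well for large $N$.

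Its bottom is at least $E^*-\lambda\delta^2/4-O(1/N)$. By (c) there is a fixed $\bar{\mathbf w}$ with $F(\bar{\mathbf w})<E^*$, and $F_N(\bar{\mathbf w})\to F(\bar{\mathbf w})$ in probability. If $\delta$ was chosen small enough, (c) therefore gives (6) for all these wells with probability tending to one.

*Step 5: Counting the events.* Let $\pi_j$ be the probability that one example occupies site $j$. Along lines in direction $\omega$, the function $p_{i(j)}$ increases at a rate between two positive constants. For small $\delta'$ its zero set passes within $\delta/2$ of the interior point $\mathbf x^{(j)}$. Since $\rho$ is positive and $\Pr(|\xi|\le\delta)>0$, we obtain

$$c'\le N\pi_j\le O(\delta)$$

for large $N$, uniformly in $\theta_0$, where $c'>0$ depends on $\delta$. We take $\delta$ small enough that $N\sum_j\pi_j\le1/4$.

A given set of $N-Jm$ examples occupies no site with probability at least $3/4$. By Markov's inequality its $V_k$ total at most $4C_2$ with probability at least $3/4$. Summing over the choices of occupants gives

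$$\Pr\mathcal E(\theta_0)\ge\frac12\,\frac{N!}{(m!)^J(N-Jm)!}\prod_j\pi_j^m,$$

which is bounded below by a positive constant. So the number $X$ of lattice points at which $\mathcal E$ holds satisfies $\mathbf EX\ge c''N^D$ for some $c''>0$.

Replacing one example can affect $\mathcal E(\theta_0)$ only if the old or new input satisfies $|Np_i(\mathbf x;\theta_0)|\le\log^2N$ for some $i$. The level of unit $i$ is a coordinate of $\theta$, and one lattice step in it changes $Np_i$ by exactly one. Hence only $O(N^{D-1}\log^2N)$ lattice points can be affected.

The Efron–Stein inequality [8] bounds $\operatorname{Var}X$ by half the sum of the expected squared changes caused by resampling each example. It gives

$$\operatorname{Var}X=O(N^{2D-1}\log^4N)=o(N^{2D}).$$

Thus $X\ge c''N^D/2$ with probability tending to one. By Markov's inequality, the number of lattice points at which $\mathcal G$ fails is at most $c''N^D/4$ with probability tending to one. At least $c''N^D/4$ wells remain. ∎

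**Corollary:** *Under the hypotheses of Theorem 3, with probability tending to one,*

$$cN^D\le W(2^{-b},2^b)\le CN^Db^C\qquad\text{for every }b\ge2\log_2N.$$

This follows from Theorems 1 and 3, since all $|y_k|\le N^2$ with probability tending to one.

## VI Conclusions

The comparison requested in [10] can now be made. Suppose, for example, that the labels are exact and that $f$ is computed by a three-layer network with $n\ge2$ inputs and $h\ge2$ hidden units, but by no smaller one. Train that same architecture, with $\rho$ as in Theorem 3.

Once $N\ge2Q+1$, the examples almost surely distinguish any two different network functions [16]. There are then exactly $2^hh!$ global minima [18]. At precision $2\log_2N\le b\le N^{o(1)}$, the non-global minima number $N^{nh+o(1)}$.

Enlarging the network raises the exponent and leaves the error bound $\sigma^2+\gamma$ unchanged. Up to a factor polynomial in $b$, the wells above this level are as numerous as all wells together. This contrasts with the spin-glass picture [6], in which poor minima become rare in large networks, although the limit there is taken in the size of the network and not in $N$.

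The results have limits. Theorem 1 does not bound minima shallower than $\epsilon$ or lying outside its cube. The constants depend on the architecture, and $c$ may be very small. The wells of Theorem 3 belong to the sample surface $F_N$ and have weights of order $N$, so they leave every fixed ball, in agreement with [13]. For three layers and bounded labels, (3) shows that weights of size $N^{1-o(1)}$ are needed to obtain this many wells of depth $1/N$. We have not estimated the probability that training from small initial weights reaches them.

## Appendix

For (A), start from the partial fraction expansion

$$s(u)=\frac12+\sum_{k\ge0}\frac{2u}{u^2+a_k},\qquad a_k=\pi^2(2k+1)^2.$$

On $[-R',R']$, the terms with $k>R'/\eta$ total at most $\eta/2$. Following the multipole idea of [11], divide the others into $O(\log(R'/\eta))$ groups $A/2<a_k\le A$, with $A$ a power of two. Within a group,

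$$\frac1{u^2+a_k}=\sum_{j\ge0}\frac{(A-a_k)^j}{(u^2+A)^{j+1}}.$$

The ratio of this series is at most $1/2$. Keeping $J=\lceil\log_2(1/\eta)\rceil$ terms gives relative error at most $\eta$. All summands in the expansion of $s-1/2$ have the same sign, so the total added error is at most $\eta/2$. The common denominator is $\prod_A(u^2+A)^J$, which proves (A).

For (B) and (C) we use Chebyshev interpolation [20, Theorems 8.2 and 15.2]. If a function is holomorphic and bounded by $M$ inside the Bernstein ellipse of parameter $\beta>1$, its interpolant of degree $d$ has error at most $4M\beta^{-d}/(\beta-1)$. The absolute values of the Lagrange polynomials sum to $O(\log(d+2))$ on the interval.

The sigmoid is bounded on the strip $|\operatorname{Im}u|\le\pi/2$. For the interval $[-R',R']$ this permits $\beta=1+1/R'$, and (B) follows.

The sigmoid is also bounded on the double sector $|\operatorname{Im}u|\le|\operatorname{Re}u|$. Thus $\alpha\mapsto s(\alpha p)$ is holomorphic and bounded for $|\arg\alpha|\le\pi/4$, uniformly in real $p$. This sector contains a Bernstein ellipse around $[A,2A]$ whose parameter does not depend on $A$, and (C) follows.
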